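# A Short Proof of the Error Bound for Sparse Kernel Koopman Operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Koopman operator of a nonlinear dynamical system can be estimated over a reproducing kernel Hilbert space (RKHS) from a small dictionary of observed transitions. Hou, Bose and Vaidya bounded the error of this estimate when the dictionary is selected by coherency. In this paper, we give a short, self-contained proof of their theorem. It consists of one linear identity, the formula for the distance from a point to a line, and a count of index tuples. Markov's inequality is the only tail bound used. We also sharpen the dependence on the regularization parameter from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$, and we clarify the role of a positivity assumption through an example.**

## I. Introduction

The Koopman operator describes a nonlinear dynamical system through its linear action on observables. When the observables belong to a reproducing kernel Hilbert space (RKHS), a regularized form of this operator can be expressed through two covariance operators and estimated from sampled transitions, as in [2]. Such an estimate stores one kernel function per sample. A common remedy is to drop each sample that is too *coherent* with one already stored, e.g., see [3].

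Hou, Bose and Vaidya proved in [1, Theorem 1] that the error of the resulting sparse estimator is controlled by a sampling term plus a sparsification term. Later work treats mixing data in [4], decentralized learning in [5] and online learning in [6]. The proof in [1] is the simplest we know of for the original statement. It expands a difference of resolvents and bounds projections through a variational formula. It also invokes, twice, a concentration theorem for kernel mean embeddings (see [7]). That theorem rests on McDiarmid's inequality, and hence on a martingale argument and Hoeffding's lemma.

We prove the theorem without these tools and without importing any result from the cited works. The devices we use have precedents. Subtracting the normal equations is standard in kernel ridge regression, e.g., see Smale and Zhou [8]. Comparing a discarded sample with a single dictionary element appears in Honeine [9]. The same idea underlies the sparsification estimate of [1], which draws on [10]. Counting the terms of an even moment is the classical moment method; see [11, Section 2.1] and [12] for scalar sums. The tail bound it yields in Hilbert space is known with better constants from Pinelis [13]. Our contribution is to assemble these devices into a complete elementary proof that treats both covariance operators at once.

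## II. RKHS Preliminaries

Let $\mathbb{X}$ be a compact subset of a Euclidean space. Let $\kappa\not\equiv0$ be a continuous, symmetric, positive semi-definite kernel on $\mathbb{X}$, with RKHS $\mathcal{H}$ and feature map $\phi(x):=\kappa(x,\cdot)$. Put

$$B:=\sup_{x\in\mathbb{X}}\kappa^2(x,x)<\infty .$$

Write $\mathcal{H}_\otimes$ for the Hilbert space of Hilbert-Schmidt (HS) operators on $\mathcal{H}$. The HS norm dominates the operator norm, and the rank-one operators $(u\otimes v)f:=\langle v,f\rangle u$ satisfy

$$\langle u\otimes v,\,u'\otimes v'\rangle_{\mathrm{HS}}=\langle u,u'\rangle\langle v,v'\rangle. \tag{1}$$

In particular, $\varphi(x,y):=\phi(x)\otimes\phi(y)$ has $\|\varphi(x,y)\|^2_{\mathrm{HS}}\le B$. For an operator on $\mathcal{H}$, a norm without a subscript is the operator norm.

## III. The Kernel Koopman Operator and Its Sparse Estimator

Let $X$ be a random state in $\mathbb{X}$ and $Y$ its successor under the dynamics. Define

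$$C_{XY}:=\mathbb{E}[\varphi(X,Y)],\qquad C_{XX}:=\mathbb{E}[\varphi(X,X)].$$

Then $\langle g,C_{XY}f\rangle=\mathbb{E}[g(X)f(Y)]$, and $C_{XX}$ is positive semi-definite. For $\varepsilon>0$, the regularized kernel Koopman operator is

$$\mathcal{K}_\varepsilon:=(C_{XX}+\varepsilon I)^{-1}C_{XY},\qquad\text{so that}\quad \|\mathcal{K}_\varepsilon\|\le\|C_{XY}\|/\varepsilon. \tag{2}$$

### A. Building the Estimator from Data

Let $(x_1,y_1),\dots,(x_m,y_m)$ be i.i.d. copies of $(X,Y)$, and fix $\gamma\in[0,1]$. The pruning rule of [1] discards sample $i$ when an earlier, retained sample $j$ satisfies

$$\big|\langle\varphi(x_i,y_i),\varphi(x_j,y_j)\rangle_{\mathrm{HS}}\big|>\gamma\,\|\varphi(x_i,y_i)\|_{\mathrm{HS}}\,\|\varphi(x_j,y_j)\|_{\mathrm{HS}}. \tag{3}$$

The retained samples form the dictionary $\mathcal{D}$, with index set $\mathcal{I}$. We use only the fact that each $i\notin\mathcal{I}$ satisfies (3) for some $j\in\mathcal{I}$.

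The sparse covariance estimates are the least-squares fits to the empirical ones from the dictionary. That is, $\widehat C_{XY}$ and $\widehat C_{XX}$ are the orthogonal projections in $\mathcal{H}_\otimes$ of $\frac1m\sum_{i=1}^m\varphi(x_i,y_i)$ and $\frac1m\sum_{i=1}^m\varphi(x_i,x_i)$ onto

$$V_{XY}:=\operatorname{span}\{\varphi(x_j,y_j):j\in\mathcal{I}\},\qquad V_{XX}:=\operatorname{span}\{\varphi(x_j,x_j):j\in\mathcal{I}\},$$

respectively. The sparse kernel Koopman estimator is

$$\widehat{\mathcal{K}}_\varepsilon:=(\widehat C_{XX}+\varepsilon I)^{-1}\widehat C_{XY}. \tag{4}$$

### B. Admissible Regularization

Least-squares weights can be negative, so the inverse in (4) need not exist. In [1, footnote 2], $\widehat C_{XX}$ is assumed to be positive semi-definite. We require less. Call $\varepsilon>0$ *admissible* if $\widehat C_{XX}$ has no eigenvalue in $(-2\varepsilon,0)$. Since $\widehat C_{XX}$ is self-adjoint and has finite rank, every admissible $\varepsilon$ satisfies

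$$\|(\widehat C_{XX}+\varepsilon I)^{-1}\|\le1/\varepsilon. \tag{5}$$

Under the assumption of [1], *every* $\varepsilon>0$ is admissible. Without it, every $\varepsilon$ below a positive, data-dependent threshold is admissible, because there are only finitely many negative eigenvalues.

## IV. Error Bound for the Sparse Kernel Koopman Operator

As in [1], define

$$\psi(m,\gamma;\delta):=\frac{1}{\sqrt m}\Big(1+\sqrt{2\log(1/\delta)}\Big)+\Big(1-\frac{|\mathcal{D}|}{m}\Big)\sqrt{1-\gamma^2}.$$

**Theorem 1.** *Let $\kappa$ and $\mathbb{X}$ be as in Section II, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every admissible $\varepsilon$ satisfies*

$$\big\|\widehat{\mathcal{K}}_\varepsilon-\mathcal{K}_\varepsilon\big\|\le8\sqrt B\,\psi(m,\gamma;\delta)\,\frac{1+\|\mathcal{K}_\varepsilon\|}{\varepsilon}\le8\sqrt B\,\psi(m,\gamma;\delta)\Big(\frac1\varepsilon+\frac{\|C_{XY}\|}{\varepsilon^2}\Big). \tag{6}$$

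*In particular, on this event, $\|\widehat{\mathcal{K}}_\varepsilon-\mathcal{K}_\varepsilon\|\le\psi(m,\gamma;\delta)\,\mathcal{O}(\varepsilon^{-2})$ as $\varepsilon\to0$.*

The last assertion is [1, Theorem 1], with the same $\psi$ and the same confidence level. Since $\|C_{XY}\|\le\sqrt B$, the implied constant depends only on $B$. When $\widehat C_{XX}$ is positive semi-definite, (6) holds for all $\varepsilon>0$ simultaneously.

### A. Proof Sketch of Theorem 1

We regard the two covariance operators as a single vector $C$, with estimate $\widehat C$. Subtracting the equations that define $\widehat{\mathcal{K}}_\varepsilon$ and $\mathcal{K}_\varepsilon$ reduces the theorem to a bound on $\widehat C-C$. Each discarded sample contributes little to this difference, because its two features lie near lines spanned by retained features. What remains is an average of independent centered vectors. In an even moment of its norm, only the terms in which every index repeats survive, and we count them.

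## V. Proof of Theorem 1

From (2) and (4), we have

$$(\widehat C_{XX}+\varepsilon I)(\widehat{\mathcal{K}}_\varepsilon-\mathcal{K}_\varepsilon)=(\widehat C_{XY}-C_{XY})-(\widehat C_{XX}-C_{XX})\,\mathcal{K}_\varepsilon. \tag{7}$$

In the Hilbert space $\mathcal{H}_\otimes\oplus\mathcal{H}_\otimes$, with norm $\|\cdot\|_\oplus$, set

$$C:=(C_{XY},C_{XX}),\qquad\widehat C:=(\widehat C_{XY},\widehat C_{XX}),\qquad z_i:=\big(\varphi(x_i,y_i),\varphi(x_i,x_i)\big).$$

The right-hand side of (7) has norm at most $(1+\|\mathcal{K}_\varepsilon\|)\|\widehat C-C\|_\oplus$. By (5) and (2), it therefore suffices to show that, with probability at least $1-\delta$,

$$\|\widehat C-C\|_\oplus\le8\sqrt B\,\psi(m,\gamma;\delta). \tag{8}$$

Let $\Pi$ be the orthogonal projection onto $V_{XY}\oplus V_{XX}$, and let $\xi_i:=z_i-C$. Since $\widehat C=\frac1m\sum_i\Pi z_i$ and $\Pi z_i=z_i$ for $i\in\mathcal{I}$,

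$$\widehat C-C=\underbrace{\frac1m\sum_{i\notin\mathcal{I}}(\Pi z_i-z_i)}_{R}+\underbrace{\frac1m\sum_{i=1}^m\xi_i}_{S}. \tag{9}$$

*Bounding $R$.* Given $i\notin\mathcal{I}$, choose $j\in\mathcal{I}$ satisfying (3). That inequality is strict, so the features involved are nonzero. Let $a$ be the cosine of the angle between $\phi(x_i)$ and $\phi(x_j)$, and $b$ the cosine between $\phi(y_i)$ and $\phi(y_j)$. By (1), the cosines between corresponding components of $z_i$ and $z_j$ are $ab$ and $a^2$. By (3), $|a|\ge|ab|>\gamma$.

The distance from a vector to a line through the origin is its length times the sine of their angle. The lines spanned by the components of $z_j$ lie in $V_{XY}$ and $V_{XX}$, so

$$\|\Pi z_i-z_i\|_\oplus^2\le B(1-\gamma^2)+B(1-\gamma^4)\le3B(1-\gamma^2).$$

There are $m-|\mathcal{D}|$ discarded samples. Hence,

$$\|R\|_\oplus\le\sqrt{3B}\,\Big(1-\frac{|\mathcal{D}|}{m}\Big)\sqrt{1-\gamma^2}. \tag{10}$$

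*Bounding $S$.* The $\xi_i$ are independent and centered. Also, $\|\xi_i\|_\oplus^2\le8B$, because $z_i$ and its mean $C$ have norm at most $\sqrt{2B}$. Take $p:=\lceil\log(1/\delta)\rceil\ge1$ and expand

$$\mathbb{E}\|S\|_\oplus^{2p}=\frac{1}{m^{2p}}\sum_{i_1,\dots,i_{2p}=1}^m\mathbb{E}\big[\langle\xi_{i_1},\xi_{i_2}\rangle\cdots\langle\xi_{i_{2p-1}},\xi_{i_{2p}}\rangle\big]. \tag{11}$$

Each summand is at most $(8B)^p$. If an index $k$ occurs exactly once, the product is linear in $\xi_k$, which is centered and independent of the other vectors, so the summand is zero. Every other tuple has at most $p$ distinct entries. For $p\le m$, the number of such tuples is at most

$$\binom mp p^{2p}\le\frac{m^p\,p^{2p}}{p!}\le(emp)^p,$$

using $p^p/p!\le e^p$. For $p>m$, the bound $(emp)^p$ exceeds the total number $m^{2p}$ of tuples. Thus $\mathbb{E}\|S\|_\oplus^{2p}\le(8eBp/m)^p$, and Markov's inequality gives

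$$\mathbb{P}\Big\{\|S\|_\oplus>8\sqrt{Bp/m}\Big\}\le(e/8)^p\le e^{-p}\le\delta. \tag{12}$$

Finally, $\sqrt p\le\sqrt{1+\log(1/\delta)}\le1+\sqrt{2\log(1/\delta)}$. Inserting (10) and (12) into (9) proves (8). $\blacksquare$

## VI. Consequences of the Proof

Nothing in the rest of the paper is needed for Theorem 1.

### A. Dependence on the Regularization Parameter

A standard ridge regression estimate improves on (2). For $f\in\mathcal{H}$ and $g:=\mathcal{K}_\varepsilon f$, take the inner product of $(C_{XX}+\varepsilon I)g=C_{XY}f$ with $g$ to get

$$\varepsilon\|g\|^2=\mathbb{E}\big[g(X)f(Y)-g(X)^2\big]\le\tfrac14\mathbb{E}\big[f(Y)^2\big]\le\tfrac14\sqrt B\,\|f\|^2.$$

Hence $\|\mathcal{K}_\varepsilon\|\le B^{1/4}/(2\sqrt\varepsilon)$, and the first inequality in (6) yields

$$\big\|\widehat{\mathcal{K}}_\varepsilon-\mathcal{K}_\varepsilon\big\|\le\psi(m,\gamma;\delta)\Big(\frac{8B^{1/2}}{\varepsilon}+\frac{4B^{3/4}}{\varepsilon^{3/2}}\Big)=\psi(m,\gamma;\delta)\,\mathcal{O}(\varepsilon^{-3/2}). \tag{13}$$

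### B. Limited Independence

Each summand in (11) involves at most $2p$ samples. Theorem 1 therefore holds for identically distributed samples whenever every subfamily of at most $2\lceil\log(1/\delta)\rceil$ of them is independent.

### C. The Numerical Constant

The statement of [1, Theorem 1] leaves the constant unspecified, and we have not optimized it. The last display of its proof, [1, (47)], is the outer bound in (6) with $1$ in place of $8$. That value is not established there, for two reasons.

First, the argument uses two events, each of probability at least $1-\delta$, without a union bound. Second, it applies the sparsification bound for $\widehat C_{XY}$ unchanged to $\widehat C_{XX}$, for which it can fail. To see this, take two samples with $y_1=y_2$, unit-norm features and $a=\kappa(x_1,x_2)\in(\gamma,\sqrt\gamma)$. The second sample is discarded, and the HS sparsification error of $\widehat C_{XX}$ is $\frac12\sqrt{1-a^4}>\frac12\sqrt{1-\gamma^2}$.

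Both points affect only the constant. In Section V, they are handled by the single event in (12) and by the term $1-\gamma^4$.

## VII. An Example with Negative Weights

We now show that some restriction on $\varepsilon$ is necessary when $\widehat C_{XX}$ is not assumed positive semi-definite. Let $\mathbb{X}$ be the unit circle with $\kappa(x,x')=x^\top x'$, so that $\mathcal{H}\cong\mathbb{R}^2$. Let $X$ be uniform on the unit vectors $u_1,u_2,u_3$ at angles $0^\circ$, $60^\circ$ and $-30^\circ$, and let $Y=X$. Then $C_{XY}=C_{XX}$, and $\|\mathcal{K}_\varepsilon\|\le1$ for all $\varepsilon>0$. The operators $P_k:=u_k\otimes u_k$ have unit HS norm, with

$$\langle P_1,P_2\rangle_{\mathrm{HS}}=\tfrac14,\qquad\langle P_1,P_3\rangle_{\mathrm{HS}}=\tfrac34,\qquad\langle P_2,P_3\rangle_{\mathrm{HS}}=0.$$

Take $\gamma=\frac12$ and $m=12$. With probability $3^{-12}$, the sampled states are $u_1$, $u_2$ and then ten copies of $u_3$. Only the first two samples are retained. The projection of $P_3$ onto the span of $P_1$ and $P_2$ is $\frac45P_1-\frac15P_2$, so

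$$\widehat C_{XY}=\widehat C_{XX}=\tfrac34P_1-\tfrac1{12}P_2 .$$

This matrix has the eigenvalue $-\lambda$, where $\lambda=(\sqrt{91}-8)/24\approx0.064$. Consequently, $\widehat{\mathcal{K}}_\varepsilon$ has the eigenvalue $\lambda/(\lambda-\varepsilon)$, and $\|\widehat{\mathcal{K}}_\varepsilon-\mathcal{K}_\varepsilon\|\to\infty$ as $\varepsilon\to\lambda$. For $\delta<3^{-12}$, no constant $c$ makes $c\,\psi(m,\gamma;\delta)\,\varepsilon^{-2}$ a valid bound at confidence $1-\delta$ for every $\varepsilon\in(0,1]$.

## VIII. Conclusions and Future Directions

We derived the error bound of [1] from the normal equations, plane geometry and one moment computation. The argument also gives the rate $\varepsilon^{-3/2}$, and it needs weaker positivity and independence assumptions.

Two questions remain. The first is whether the exponent $3/2$ in (13) can be lowered for the sparse estimator. The second is whether the count in (11) adapts to samples from a single trajectory, where a summand with an isolated index no longer vanishes exactly.
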